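\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\S{\mathcal{S}}
\def\L{\mathcal{L}}
\def\O{\mathcal{O}}
\def\M{\mathcal{M}}
\def\dist{\mathrm{dist}}

\title{Strong spatial mixing on Bethe lattices\\ of degree at least four is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that, for every $b\geq 3$, no algorithm decides whether a finite spin system with positive rational weights has strong spatial mixing on the $(b+1)$-regular Bethe lattice. This holds for one fixed interaction matrix, with only the external field as input, and for inputs that all have weak spatial mixing with exponential rate. No always-halting algorithm even separates the systems with exponential strong spatial mixing from those with no strong spatial mixing at all. We also show that, for positive weights, exponential strong spatial mixing is equivalent to contraction of the sum-product algorithm over finitely many levels. For $b\geq 3$ the number of levels has no computable bound.
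\end{abstract}

\section{Introduction}

A {\em spin system} consists of a finite set $\Omega$ of spins, a symmetric interaction matrix $A$ on $\Omega$, and a vector $\lambda$ of activities (the external field). A configuration $\sigma$ on a finite graph has weight $\prod_v\lambda(\sigma(v))\prod_{\{u,v\}}A(\sigma(u),\sigma(v))$. These weights specify the Gibbs measures on the Bethe lattice $\widehat T^b$, the infinite $(b+1)$-regular tree. We call the system {\em positive} if all entries of $A$ and $\lambda$ are positive.

For a Gibbs measure $p$, a set $U$ of vertices, a pinning $\sigma_U:U\to\Omega$ and a vertex $v\notin U$, we write $p_v^{\sigma_U}$ for the conditional law of the spin at $v$. We use the definition from~\cite{Weitz,GS}.

\begin{definition}
A spin system has {\em strong spatial mixing} on $\widehat T^b$ with rate $\delta(\cdot)$ if
$$
\|p_v^{\sigma_U}-p_v^{\phi_U}\|_1\leq \delta(\dist(v,\Delta))
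$$
for all $p,v,U,\sigma_U,\phi_U$, where $\Delta=\{u\in U:\sigma_U(u)\neq\phi_U(u)\}$. It has {\em weak spatial mixing} if this holds with $U$ in place of $\Delta$. A rate is {\em exponential} if it has the form $\delta(h)=C\exp(-ch)$ with $C,c>0$.
\end{definition}

For antiferromagnetic systems with two spins, exponential strong spatial mixing on $\widehat T^b$ comes down to one inequality for the derivative of the tree recursion at its fixed point~\cite{Weitz,LLY}. With more spins, progress has been made one model at a time. Ge and \v{S}tefankovi\v{c}~\cite{GS} treated $q$-colorings with $q\geq 1+\lceil 1.764b\rceil$, and with $q=4$, $b=2$. They confined the messages of the sum-product algorithm to an invariant set and showed that the algorithm contracts there. The bound was lowered to $q>1.59b$ in~\cite{EGHSV} and to $q\geq b+4$ in~\cite{CLMM}, and a proof for $q\geq b+2$ has been announced by D'Ambrosio (see~\cite{Dist}). For the antiferromagnetic Potts model see~\cite{BBR,WXY}.

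One would like a criterion that covers all spin systems, at least once weak spatial mixing is known. We show that there is no effective one. Below, $\M$ is a deterministic counter machine~\cite{Minsky}, which on input $n\in\N$ accepts, rejects, or runs forever.

\begin{theorem}\label{thm:main}
Let $b\geq 3$ and let $\M$ be a counter machine. There are a positive semidefinite matrix $A$ with positive rational entries and a computable sequence $\lambda_0,\lambda_1,\ldots$ of positive rational vectors such that the following hold on $\widehat T^b$.
\begin{enumerate}
\item[(i)] All the systems $(A,\lambda_n)$ have weak spatial mixing with a common exponential rate.
\item[(ii)] If $\M$ rejects $n$, then $(A,\lambda_n)$ has strong spatial mixing with an exponential rate.
\item[(iii)] If $\M$ accepts $n$, then $(A,\lambda_n)$ does not have strong spatial mixing with any rate that tends to $0$.
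\end{enumerate}
\end{theorem}

Taking a machine whose accepted and rejected inputs are recursively inseparable gives the following.

\begin{corollary}\label{cor:main}
For every $b\geq 3$, strong spatial mixing of positive rational spin systems on $\widehat T^b$ is undecidable, whether one asks for an exponential rate or for any rate tending to $0$. This remains so for a fixed interaction matrix and under the promise of exponential weak spatial mixing.
\end{corollary}

We also show that, for positive systems, the contraction method is complete if one allows several levels of the recursion. Let $R_h$ be the worst-case norm of the derivative of $h$ levels of the sum-product algorithm (defined precisely in Section~\ref{sec:sp}), and let $\Lambda=\lim R_h^{1/h}$.

\begin{theorem}\label{thm:crit}
Let $b\geq 2$. A positive spin system has strong spatial mixing on $\widehat T^b$ with an exponential rate if and only if $R_h<1$ for some $h$, that is, if and only if $\Lambda<1$. If $\Lambda>1$, then it does not have strong spatial mixing with any rate that tends to $0$.
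\end{theorem}

For rational weights and given $h$, the statement $R_h<1$ is decidable~\cite{Tarski}. So exponential strong spatial mixing always has a finite certificate. By Corollary~\ref{cor:main}, for $b\geq 3$ the least suitable $h$ is not bounded by any computable function of the system.

The closest earlier result that we know is that of Blondel and Tsitsiklis~\cite{BT}: it is undecidable whether a joint spectral radius is at most $1$. The number $\Lambda$ is a tree analogue of that radius. Here, however, the matrices cannot be chosen freely. They are Jacobians of one symmetric recursion, their products along any single path decay, and every pinning has to be controlled. Undecidability is also known for ergodicity of cellular automata~\cite{Toom}, and for spectral gaps and phase diagrams of quantum lattice systems~\cite{CPW,BCW}. We borrow the encoding of a machine by piecewise affine maps (cf.~\cite{KCG}) and the use of tensor powers to make polynomial tests linear (cf.~\cite{BC}). Our systems have very many spins, and Theorem~\ref{thm:main} leaves the case $b=2$ open.

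Both theorems are proved by studying the sum-product algorithm, to which we now turn.

\section{The sum-product algorithm}\label{sec:sp}

Fix a positive spin system. Consider a complete $b$-ary tree in which some vertices other than the root are pinned; the remaining vertices are {\em free}. The descendants of a pinned vertex play no role and are discarded. Each vertex sends a message to its parent. A message is a positive function on $\Omega$, defined up to a scalar factor.
\begin{itemize}
\item A vertex pinned to $\omega$ sends the row $A(\omega,\cdot)$.
\item A free vertex whose children send $m_1,\ldots,m_b$ sends
\begin{equation}\label{eq:F}
F(m_1,\ldots,m_b)\ \propto\ \sum_{\omega\in\Omega}\lambda(\omega)\,A(\omega,\cdot)\prod_{i=1}^b m_i(\omega).
\end{equation}
\end{itemize}
If pinned vertices separate a vertex of $\widehat T^b$ from infinity, then its marginal is proportional to $\lambda$ times the product of its $b+1$ incoming messages.

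In this section messages are scaled to have sum $1$. Let $\S_0$ be the convex hull of the scaled rows of $A$, and let $\S_1$ be the convex hull of $F(\S_0^b)$. All coefficients in~(\ref{eq:F}) are positive, so $\S_1$ is a compact subset of the relative interior of $\S_0$.

Regard the message of the root as a function of the messages of the free leaves, each varying in $\S_0$. Use the $\ell_1$-norm for one message and the maximum over the leaves for several. We let $R_h$ be the largest operator norm of the derivative of this function, over all pinnings of the tree of height $h$ and all leaf messages in $\S_1$, with $R_0=1$. The chain rule gives $R_{h+h'}\leq R_hR_{h'}$. Hence $\Lambda=\lim R_h^{1/h}=\inf_{h\geq1} R_h^{1/h}$.

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
Let $\dist(v,\Delta)=h+2$. By the Markov property, $p_v^{\sigma_U}$ and $p_v^{\phi_U}$ are averages of marginals in which the whole sphere of radius $h+2$ around $v$ is pinned. In all of these, the pinned vertices inside the sphere are the same, and the free vertices at distance $h+1$ send messages in $\S_1$. Interpolating linearly between these messages gives
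\begin{equation}\label{eq:upper}
\|p_v^{\sigma_U}-p_v^{\phi_U}\|_1\leq CR_h .
\end{equation}
So $\Lambda<1$ implies an exponential rate.

For the remaining claims we use the usual argument that linear instability implies instability (cf.~\cite[Section 5.1]{Henry}). Take a pinned tree, leaf messages and a unit direction that attain $R_h$. Move the leaf messages by a small amount $\varepsilon$ in this direction, so that they stay in $\S_0$. Let $e_j$ be the largest change of a message at height $j$. The linearized change at height $j$ has norm at most $\varepsilon R_j$, with equality at the root. By Taylor's theorem, the true change differs from it by at most
\begin{equation}\label{eq:err}
C\sum_{i<j}R_{j-1-i}\,e_i^2 .
\end{equation}

Suppose $\Lambda=1$ and fix $c>0$. Then $1\leq R_j\leq C'\exp(cj)$. Put $\varepsilon=\exp(-4ch)$ with $h$ large. Induction on $j$ shows that $e_j\leq 2C'\varepsilon\exp(cj)$ and that~(\ref{eq:err}) is $O(h\varepsilon^2\exp(2ch))=o(\varepsilon)$. Hence $e_h\geq \exp(-4ch)/2$.

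Suppose $\Lambda>1$. Choose $\Lambda_1<\Lambda<\Lambda_2<\Lambda_1^2$, so that $R_j\leq C'\Lambda_2^j$. As $R_h\Lambda_1^{-h}\to\infty$, there are infinitely many $h$ with $R_j\leq R_h\Lambda_1^{j-h}$ for all $j\leq h$. For such $h$ put $\varepsilon=\varepsilon_0/R_h$, where $\varepsilon_0$ is a small constant. Induction shows that $e_j\leq2\varepsilon_0\Lambda_1^{j-h}$ and that~(\ref{eq:err}) is $O(\varepsilon_0^2\Lambda_1^{2(j-h)})$. Hence $e_h\geq\varepsilon_0/2$.

Since~(\ref{eq:F}) is multilinear, both root messages are convex combinations of messages obtained by pinning the free leaves. So two such pinnings give root messages at distance at least $e_h$. Attach a parent to the root and pin its other $b$ neighbors to a fixed spin. The two marginals at the parent then differ by at least a constant times $e_h$. This excludes an exponential rate if $\Lambda=1$, and any rate tending to $0$ if $\Lambda>1$.
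\end{proof}

\section{The messages in the sum-product algorithm simulate a machine}\label{sec:con}

From now on $b\geq3$ and $d=b-1$. Theorem~\ref{thm:main} will follow from the next two lemmas, which concern the systems $(A,\lambda_n)$ constructed in this section.

\begin{lemma}\label{lem:reject}
If $\M$ rejects $n$, then $R_h\leq C\rho^h$ for some $C$ and some $\rho<1$. If the maximum defining $R_h$ is restricted to trees without pinned vertices, then such a bound holds for every $n$, with $C$ and $\rho$ independent of $n$.
\end{lemma}

\begin{lemma}\label{lem:accept}
If $\M$ accepts $n$, then $\Lambda>1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts (ii) and (iii) follow from the two lemmas and Theorem~\ref{thm:crit}. For (i), repeat the proof of~(\ref{eq:upper}) with $\dist(v,U)=h+2$. Only trees without pinned vertices occur.
\end{proof}

Here is the idea of the construction. A spin has two parts, a {\em detector} and {\em data}. The detector is nearly an Ising spin in a strong field. Certain spins, the {\em keys}, cancel this field at a neighbor. The detector is exactly critical when every free vertex has one child pinned to a key and $d$ free children, and any other local pattern loses a constant factor of influence. The keys also steer the data messages, which lets them write down a run of $\M$. A weak coupling reduces the influence of the detector wherever the run has an error, and increases it wherever the run accepts.

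The integers $k$ and $L$ below depend only on $b$ and $\M$. We then choose positive rationals
$$
1-\tau,\quad \gamma,\quad \xi,\quad \kappa,\quad \iota,\quad \eta
$$
in this order, each sufficiently small in terms of the earlier choices. None of them depends on $n$.

\subsection{The interaction}

Let $S=\{j/b: j=-b,\ldots,b\}$. An {\em ordinary spin} is a pair $(a,s)$, with detector $a\in S$ and data $s=(s_1,\ldots,s_L)\in(S^k)^L$. Let $\pi$ be the mixture of the uniform laws on $\{\pm1\}$ and on $S$, with weights $1-\iota$ and $\iota$. Define $\theta$ by $\theta\int a^2\,d\pi=1/d$. Integrals $ds$ over $(S^k)^L$ and $dz$ over $S^k$ refer to the uniform probability measure. We scale the standard inner product on $\R^k$ so that $\int z\langle x,z\rangle\,dz=x$.

For arbitrary real arguments, put
\begin{equation}\label{eq:A}
A\big((a,s),(a',s')\big)=(1+\theta aa')\,K(s,s'),\qquad
K(s,s')=\frac1{L!}\sum_{\varpi}\prod_{i=1}^L\big(1+\gamma\langle s_i,s'_{\varpi(i)}\rangle\big),
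\end{equation}
where $\varpi$ ranges over the permutations of $\{1,\ldots,L\}$. This kernel is positive semidefinite, because symmetrization of tensors is an orthogonal projection.

Let $V$ be the space of polynomials that are symmetric in $s_1,\ldots,s_L$ and affine in each $s_i$. We give it the maximum norm over $(S^k)^L$. We call points $x\in\R^k$ {\em labels}. For $Y\in V$ we abbreviate $Y(\xi x,\ldots,\xi x)$ to $Y(x)$. This polynomial in $x$ determines $Y$. If $\xi x\in[-1,1]^k$, then $Y(x)$ is an average of values of $Y$ on $(S^k)^L$. Define
$$
\Phi_x(s)=\prod_{i=1}^L\big(1+\gamma\xi\langle x,s_i\rangle\big)=K\big((\xi x,\ldots,\xi x),s\big),
$$
and, for labels $x_1,\ldots,x_b$,
$$
Z=\int\prod_{j=1}^b\big(1+\gamma\xi\langle x_j,z\rangle\big)\,dz,\qquad
g(x_1,\ldots,x_b)=\frac1{\xi Z}\int z\prod_{j=1}^b\big(1+\gamma\xi\langle x_j,z\rangle\big)\,dz .
$$
As $\xi\to0$ we have, uniformly on bounded sets,
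\begin{equation}\label{eq:g}
Z\to1,\qquad g(x_1,\ldots,x_b)\to\gamma(x_1+\cdots+x_b).
\end{equation}
The measure $\Phi_{x_1}\cdots\Phi_{x_b}\,ds$ is a product of $L$ identical factors. Therefore
\begin{equation}\label{eq:eval}
\int Y\,\Phi_{x_1}\cdots\Phi_{x_b}\,ds=Z^L\;Y\big(g(x_1,\ldots,x_b)\big)\qquad\mbox{for all }Y\in V.
\end{equation}
With $Y=K(\cdot,s')$ this says that the sum-product algorithm for $K$ alone maps $\Phi_{x_1},\ldots,\Phi_{x_b}$ to $\Phi_{g(x_1,\ldots,x_b)}$.

\subsection{The rules}

Let $\M$ have $l$ counters, and put $k=d+l$. In a state other than {\em accept} and {\em reject}, the machine either increments a counter or tests one. A test either finds zero or decrements, and we may assume that the two outcomes lead to different states. We encode the counter value $j$ by $1+(9/10)^j$. Each transition then acts on the vector of counters by an affine map with Lipschitz constant at most $10/9$. Let $t^0$ be the initial state and let $c^0\in[1,2]^l$ be the initial vector. The input $n$ enters the construction only through $c^0$.

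A {\em symbol} consists of a {\em level} in $\mathbb Z/3\mathbb Z$ and a {\em tag}, which is a state of $\M$ or one of the numbers $2,\ldots,d$. Its {\em position} is $1$ in the first case and equals the tag in the second. We identify the symbols with distinct integers in $[3,\alpha_{\max}]$. For a label $x$, we write $x[j]$ for its $j$-th coordinate and $c(x)$ for its last $l$ coordinates. For a symbol $\alpha$, let $\L_\alpha$ be the set of labels with $x[\mathrm{pos}(\alpha)]=\alpha$ and all other coordinates in $[1,2]$. Let $B_\alpha$ be the set of labels within $\ell_\infty$-distance $1/100$ of $\L_\alpha$.

A {\em key with symbol $\alpha$} is a point $y\in(\gamma/4)\mathbb Z^k$ within $\ell_\infty$-distance $(d\alpha_{\max}+1)\gamma$ of $\L_\alpha$. By~(\ref{eq:g}), such a key satisfies
\begin{equation}\label{eq:ball}
g(x_1,\ldots,x_d,y/\gamma)\in B_\alpha\qquad\mbox{whenever }x_1,\ldots,x_d\in\{0\}\cup\bigcup_\beta B_\beta .
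\end{equation}

A {\em rule} $r$ consists of a symbol $\alpha$, symbols $\alpha_1,\ldots,\alpha_d$ whose level is one less than that of $\alpha$, and an affine map $H_r$. For $j\geq2$ the tag of $\alpha_j$ is $j$. The rules are as follows.
\begin{itemize}
\item If the tag of $\alpha$ is a state other than {\em accept} and {\em reject}, there is one rule for each transition from that state. The tag of $\alpha_1$ is the new state, and $H_r$ is the map of the transition.
\item If the tag is a number or {\em accept}, there is one rule, which restarts $\M$. The tag of $\alpha_1$ is $t^0$, and $H_r$ is the constant $c^0$.
\item If the tag is {\em reject}, there is no rule.
\end{itemize}
Let $z_r(x)=c(x)[i]-2$ if $r$ is the zero outcome of a test of counter $i$, and let $z_r=0$ otherwise. With $x=g(x_1,\ldots,x_b)$ and $|\cdot|$ the standard Euclidean norm, define
$$
Q_r(x_1,\ldots,x_b)=Z^2\Big(\big(x[\mathrm{pos}(\alpha)]-\alpha\big)^2+\sum_{j=1}^d\big(x_j[j]-\alpha_j\big)^2+\big|c(x_1)-H_r(c(x))\big|^2+z_r(x)^2\Big).
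$$
This is a nonnegative polynomial. Consider the factors $Q_r(x_{\varpi(1)},\ldots,x_{\varpi(b)})$, one for each rule $r$ and each permutation $\varpi$ of $\{0,\ldots,b\}$. Let $P^{\rm acc}$ be the product of those in which $\alpha$ has the tag {\em accept}, and let $P^{\rm rest}$ be the product of the others. Put
$$
P(x_0,\ldots,x_b)=P^{\rm rest}\cdot(P^{\rm acc}-\kappa).
$$
The polynomial $P$ is symmetric in $x_0,\ldots,x_b$. Its degree is bounded in terms of $b$ and $\M$ alone, and we take this bound as $L$.

\begin{claim}\label{clm:match}
Let $y$ be a key and let $x_i\in B_{\beta_i}$ for $0\leq i\leq d$. Call a factor $Q_r$ in $P(x_0,\ldots,x_d,y/\gamma)$ {\em matching} if the symbol $\alpha$ of $r$ is that of $y$, the last argument is $y/\gamma$, and for each $j\leq d$ the $j$-th argument is an $x_i$ with $\beta_i=\alpha_j$. Every factor that is not matching is at least $1/5$.
\end{claim}

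\begin{proof}
We have $Z\geq1/2$, so it suffices to find a term whose absolute value before squaring is at least $0.99$. If $y/\gamma$ is the $j$-th argument for some $j\leq d$, then its $j$-th coordinate exceeds $\alpha_{\max}+1$. If $y/\gamma$ is not an argument, then all coordinates of $g$ are at most $1$, by~(\ref{eq:g}). If it is the last argument, use~(\ref{eq:ball}) and the fact that $|x[\mathrm{pos}(\alpha)]-\alpha|\geq0.99$ for $x\in B_\beta$ and $\beta\neq\alpha$.
\end{proof}

\subsection{The activities}

\begin{claim}\label{clm:psi}
There is a rational signed measure $\Psi$ on $(S^k)^L$, computable from $n$ and bounded uniformly in $n$, such that $\int\Phi_{x_0}\cdots\Phi_{x_b}\,d\Psi=P(x_0,\ldots,x_b)$ for all labels.
\end{claim}

\begin{proof}
Write $\prod_{j=0}^b(1+\gamma\xi\langle x_j,z\rangle)=\sum_\mu e_\mu z^\mu$, with $\mu$ a multi-index. Up to nonzero constants, the $e_\mu$ are the elementary symmetric polynomials of the vectors $x_0,\ldots,x_b$. Over $\mathbb Q$ they generate all symmetric polynomials of these vectors~\cite[Section II.3]{Weyl}. They are homogeneous and $e_0=1$, so $P$ is a linear combination of products $e_{\mu_1}\cdots e_{\mu_L}$.

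Since $|S|\geq b+2$, for each $\mu$ there is a rational signed measure on $S^k$ that extracts the coefficient of $z^\mu$ from any polynomial of degree at most $b+1$. A product of $L$ such measures yields $e_{\mu_1}\cdots e_{\mu_L}$. Thus $\Psi$ can be taken to be a fixed linear function of $P$, and hence a polynomial in $c^0$.
\end{proof}

Let $\nu$ be a rational signed measure on $S$ that has the same second moment as $\pi$, and whose other moments of orders $0,\ldots,b$ vanish. We take it to be a multiple of a fixed measure. On the ordinary spins define
\begin{equation}\label{eq:lam}
\lambda^*(a,s)=\frac{\pi(a)\,|S|^{-kL}-\eta\,\nu(a)\Psi(s)}{1-\tau a}.
\end{equation}
This is positive, because $\eta$ is chosen after $\iota$.

The set $\Omega$ consists of the ordinary spins and, for every key $y$, the spin $\big(-\tau/\theta,(\xi y/\gamma,\ldots,\xi y/\gamma)\big)$, which we also call a key. The kernel~(\ref{eq:A}) is positive on $\Omega\times\Omega$. A vertex pinned to the key $y$ sends the message
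\begin{equation}\label{eq:key}
(1-\tau a)\,\Phi_{y/\gamma}(s).
\end{equation}

The keys need positive activities, and we supply them without changing the recursion. The summand in~(\ref{eq:F}), apart from $\lambda$, is a polynomial of degree at most $b+1$ in each real coordinate of $\omega$. By Lagrange interpolation, its value at the key $y$ equals its integral against a fixed rational signed measure $\mu_y$ on the ordinary spins. Choose a small rational $\varepsilon_1>0$ independent of $n$. Let $\lambda_n$ equal $\varepsilon_1$ on each key and $\lambda^*-\varepsilon_1\sum_y\mu_y$ on the ordinary spins. Then $\lambda_n$ is positive and computable from $n$. Moreover, {\em the sum in~(\ref{eq:F}) may be taken over the ordinary spins only, with $\lambda^*$ in place of $\lambda_n$.} We always compute it in this way.

\section{The messages in the sum-product algorithm contract or expand}

Every message has the form $X+aX'$ with $X,X'\in V$. We now scale it so that $\int X\,ds=1$. For a message that does not come from a key we use the coordinates $(X,u,G)$ given by
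$$
\tanh u=\int X'\,ds,\qquad G=X'-X\tanh u .
$$
So $u$ is the field on the detector, and $G$ measures how far the message is from a product. Let $\O$ be the convex set of triples with $\|X-1\|\leq1/2$, $|\tanh u|\leq2/3$ and $\|G\|\leq1/10$. Such messages are at least $1/15$ on the ordinary spins.

Let $\mathbb E$ denote expectation under the law proportional to $\lambda^*\prod_im_i$. A free vertex sends
\begin{equation}\label{eq:out}
X=\mathbb E\,K(s,\cdot),\qquad \tanh u=\theta\,\mathbb E\,a,\qquad G=\theta\,\mathrm{Cov}\big(a,K(s,\cdot)\big).
\end{equation}
As $\gamma\to0$ we have $K\to1$ on the ordinary spins. So $\O$ contains the rows of the ordinary spins and all messages in $\S_1$. Passing to the new coordinates changes $R_h$ by a bounded factor only.

For each choice of the children that are pinned to keys, $(X,u,G)$ is a smooth function of the coordinates $(X_i,u_i,G_i)\in\O$ of the other children and of $(\iota,\eta)$ near $(0,0)$. From now on, the constants in $O(\cdot)$ do not depend on $\iota$, $\eta$, $n$ or the tree.

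\begin{lemma}\label{lem:basic}
Consider a free vertex with $j$ children pinned to keys.
\begin{enumerate}
\item[(a)] If $\eta=0$ and all $G_i=0$, then $G=0$, $X$ depends only on the $X_i$, and $u$ is a function $f$ of the $u_i$ alone.
\item[(b)] If $\eta=0$, then every partial derivative of $X$ and $G$ with respect to $X_i$, $u_i$ or $G_i$ has norm at most $1/(32b^2)$.
\item[(c)] If $j=1$, then changing the signs of all $u_i$ and $G_i$ changes the signs of $u$ and $G$ and preserves $X$. If moreover all $u_i$ and $G_i$ vanish, then $X$ does not depend on $\eta$.
\item[(d)] Let $f_i=\partial f/\partial u_i$. If $j=1$, then $f_i=1/d$ at the origin. If $\iota=0$, then $f_i>0$, and
$$
f_i\leq\frac1{2b}\quad\mbox{for }j\neq1,\qquad f_i\leq\frac{1-3f^2}{d}\quad\mbox{for }j=1 .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), $a$ and $s$ are independent under $\mathbb E$. Part (b) follows from~(\ref{eq:out}), since $\|K-1\|$ is as small as we wish and the derivatives of $\log m_i$ are bounded on $\O$. If $j=1$, the factor $1-\tau a$ in~(\ref{eq:key}) cancels the one in~(\ref{eq:lam}). What remains is the integral of a polynomial of degree at most $b$ in $a$ against $\pi$ and $\nu$. The moments of these measures give (c) and the first claim of (d).

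If $\iota=0$, then $a=\pm1$, $\theta=1/d$, and $\tanh f=\theta t$ with $t=\tanh\big((1-j)\,\mathrm{artanh}\,\tau+\sum_iu_i\big)$. Hence
$$
f_i=\frac{\theta(1-t^2)}{1-\theta^2t^2}=\frac{1-(d^2-1)\sinh^2f}{d}.
$$
This gives the bound for $j=1$. For $j\neq1$ we have $|t|\to1$ as $\tau\to1$.
\end{proof}

A dot will denote the derivative of a message along a perturbation of the leaves. We measure it by
$$
T(x)=\dot u+\dot G(x)/X(x).
$$
For the labels $x$ that we use, $|T(x)-\dot u|\leq2\|\dot G\|$.

\begin{lemma}\label{lem:ideal}
Let a free vertex $v$ have one child pinned to a key $y$, and let its other children send $(\Phi_{x_i},0,0)$ for $1\leq i\leq d$. Let $x,x_1,\ldots,x_d\in\{0\}\cup\bigcup_\beta B_\beta$. Put
$$
P_v(x)=P(x,x_1,\ldots,x_d,y/\gamma),\qquad
\widetilde P_v(x)=P_v(x)\Big/\int\Phi_x\Phi_{x_1}\cdots\Phi_{x_d}\Phi_{y/\gamma}\,ds,
$$
and let $\|P_v\|$ be the largest absolute value of a coefficient of the polynomial $P_v$. Let $x_i'$ be the value of $g(x_1,\ldots,x_d,y/\gamma)$ with $x_i$ replaced by $x$. Then $v$ sends $(\Phi_{g(x_1,\ldots,x_d,y/\gamma)},0,0)$, we have $\partial G/\partial u_i=O(\eta\|P_v\|)$, and
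\begin{equation}\label{eq:ideal}
T_v(x)=\frac1d\sum_{i=1}^d\Big(T_i(x_i')-\eta\widetilde P_v(x)\,\dot u_i+O(\eta\|\dot G_i\|)\Big).
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:basic}(c) and~(\ref{eq:eval}). At these messages $\dot X'=\dot uX+\dot G$, so $T=\dot X'/X$. Let $Y_i=\Phi_x\Phi_{y/\gamma}\prod_{j\neq i}\Phi_{x_j}$. Differentiating~(\ref{eq:F}) and using the choice of $\theta$ and $\nu$, we get
$$
\frac{\dot X_v'(x)}{X_v(x)}=\frac1d\sum_{i=1}^d\frac{\int\dot X_i'\,Y_i\,ds-\eta\int\dot X_i'\,Y_i\,d\Psi}{\int\Phi_{x_i}Y_i\,ds}.
$$
By~(\ref{eq:eval}), the first integral in the numerator contributes $T_i(x_i')$. By Claim~\ref{clm:psi}, the second equals $\dot u_iP_v(x)+O(\|\dot G_i\|)$. This proves~(\ref{eq:ideal}). It also shows that $\partial X_v'/\partial u_i=X_v/d+O(\eta\|P_v\|)$, and a multiple of $X_v$ does not contribute to $G$.
\end{proof}

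\subsection{Case $\M$ rejects $n$}

Consider a finite pinned tree. A free vertex is {\em good} if it has one child pinned to a key and $d$ free children. All other free vertices, including the free leaves, are {\em bad}. A good vertex inherits the symbol of its key.

We assign labels from the leaves upwards: $x_v=0$ if $v$ is bad, and $x_v=g(x_1,\ldots,x_d,y/\gamma)$ if $v$ is good, where $x_1,\ldots,x_d$ are the labels of its free children. For good $v$, these labels define $P_v$ and $\widetilde P_v$ as in Lemma~\ref{lem:ideal}. Let $B_v=B_\alpha$ if $v$ has a good parent with symbol $\alpha$, and let $B_v=\{0\}$ otherwise. By~(\ref{eq:ball}), if $v$ is good and $x\in B_v$, then $x_i'\in B_i$ for each free child $i$. A bar denotes the average over the $d$ free children of a good vertex.

The next lemma says that the reward for accepting never pays for the errors needed to reach it.

\begin{lemma}\label{lem:pot}
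Suppose that $\M$ rejects $n$. There are $c_0,C_0>0$ independent of $n$, and $p\in(0,1)$ depending on $n$, with the following property. The free vertices of every finite pinned tree carry numbers $\psi_v\in[-C_0,C_0]$ such that
\begin{equation}\label{eq:pot}
\overline\psi-\widetilde P_v(x)\leq\psi_v-c_0\|P_v\|-p
\end{equation}
whenever $v$ and its $d$ free children are good and $x\in B_v$.
\end{lemma}

We first derive Lemma~\ref{lem:reject} and then prove Lemma~\ref{lem:pot}.

\begin{proof}[Proof of Lemma~\ref{lem:reject}]
Rows of ordinary spins have $G=0$. By Lemma~\ref{lem:basic}(a,b), a free vertex has $\|G\|\leq\frac12\max_i\|G_i\|+O(\eta)$. We remove a number of bottom levels that depends only on $\eta$. After this, $\|G_v\|=O(\eta)$ everywhere, and a unit perturbation of the old leaves gives a bounded perturbation of the new ones. Good and bad vertices refer to the shortened tree.

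We keep track of nearby losses by two quantities. With sums over the free children, put
$$
D_v=\frac1{4b}\sum_iD_i+\begin{cases}u_v^2,&v\mbox{ good},\\ 1,&v\mbox{ bad},\end{cases}
\qquad
E_v=\frac1{4b}\sum_iE_i+\begin{cases}\|P_v\|,&v\mbox{ good},\\ 0,&v\mbox{ bad}.\end{cases}
$$
Then $u_v^2\leq D_v\leq4/3$ and $E_v=O(1)$. For a free child $i$ we have $D_i\leq4bD_v$ and $E_i\leq4bE_v$.

\medskip\noindent{\em The messages.} We claim that
\begin{equation}\label{eq:state}
\|G_v\|=O(\eta\sqrt{D_v}),\qquad \|X_v-\Phi_{x_v}\|=O(D_v).
\end{equation}
This is clear for bad $v$. For good $v$, $G_v$ is an odd function of the $u_i$ and $G_i$, and $X_v$ is an even one. So Lemma~\ref{lem:basic}(a--c) gives
\begin{align*}
\|G_v\|&\leq\Big(\frac1{32b^2}+O(\eta)\Big)\sum_i\|G_i\|+O(\eta)\sum_i|u_i|,\\
\|X_v-\Phi_{x_v}\|&\leq\frac1{32b^2}\sum_i\|X_i-\Phi_{x_i}\|+O(1)\sum_i\big(u_i^2+\|G_i\|^2\big).
\end{align*}
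The two bounds in~(\ref{eq:state}) follow in turn by induction.

Let $\varphi$ be a smooth function of $\iota$, $\eta$ and the messages entering $v$. Call it {\em weak} if it vanishes whenever $\eta=0$ and all $G_i=0$. A weak function is $O(\eta)$. If $v$ is good, let $\varphi^0$ be the value of $\varphi$ at the messages $(\Phi_{x_i},0,0)$, with the same $\iota$ and $\eta$. Parity will refer to the sign change in Lemma~\ref{lem:basic}(c). For good $v$, Taylor's theorem and~(\ref{eq:state}) give
\begin{equation}\label{eq:taylor}
\begin{array}{ll}
\varphi=O(\sqrt{D_v})\ \mbox{ if $\varphi$ is odd},\qquad&\varphi=O(\eta\sqrt{D_v})\ \mbox{ if $\varphi$ is odd and weak},\\[3pt]
\varphi=\varphi^0+O(D_v)\ \mbox{ if $\varphi$ is even},\qquad&\varphi=\varphi^0+O(\eta D_v)\ \mbox{ if $\varphi$ is even and weak}.
\end{array}
\end{equation}
For the right-hand column, first replace the $G_i$ by $0$. This changes an odd function by $O(\eta\sqrt{D_v})$. It changes an even function by $O(\eta D_v)$, since its derivative in $G_i$ is odd. What remains is $\eta$ times a smooth function of the same parity.

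\medskip\noindent{\em The derivatives.} Take $\psi$ and $p$ from Lemma~\ref{lem:pot}, and define
$$
W_v=1-\frac{D_v}{4d}+\eta\psi_v-\eta^{3/2}E_v\in\Big[\frac12,\,1+O(\eta)\Big],\qquad
\rho=\max\Big\{1-\frac1{2d},\,1-\frac{\eta p}2\Big\}.
$$
Let $M_j=M_0\rho^j$. We show by induction that every free vertex $v$ at height $j$ satisfies
\begin{equation}\label{eq:ind}
\|\dot G_v\|\leq C_1\eta(D_v+E_v)M_j,\qquad
\|\dot X_v\|\leq C_2\eta\sqrt{D_v}\,M_j,\qquad
\sup_{x\in B_v}|T_v(x)|\leq W_vM_j .
\end{equation}
Here $C_1$ and then $C_2$ are large constants, chosen before $\iota$ and $\eta$. The leaves are bad, so~(\ref{eq:ind}) holds there if $M_0$ is large. For the inductive step write $M=M_{j-1}\leq2M_j$. The free children of $v$ satisfy $|\dot u_i|\leq(1+O(\eta))M\leq2M$.

The derivatives $\partial G/\partial u_i$, $\partial G/\partial X_i$ and $\partial X/\partial u_i$ are weak. For good $v$ the first is even, while the other two and $\partial X/\partial G_i$ are odd. We apply~(\ref{eq:taylor}) and Lemma~\ref{lem:ideal} if $v$ is good, and use $D_v\geq1$ if $v$ is bad. In both cases
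\begin{align*}
\|\dot G_v\|&\leq\Big(\frac1{32b^2}+O(\eta)\Big)\sum_i\|\dot G_i\|+O\big(\eta(D_v+E_v)\big)M+O(\eta\sqrt{D_v})\sum_i\|\dot X_i\|,\\
\|\dot X_v\|&\leq\Big(\frac1{32b^2}+O(\eta)\Big)\sum_i\|\dot X_i\|+O(\eta\sqrt{D_v})M+O(\sqrt{D_v})\sum_i\|\dot G_i\|,
\end{align*}
where the implied constants do not involve $C_1$ or $C_2$. In each line the first term is at most half of the required bound. So the first two inequalities in~(\ref{eq:ind}) follow if $C_1$ is large, $C_2$ is large in terms of $C_1$, and $\eta$ is small.

It remains to bound $T_v$. Suppose that $v$ is bad. Either the number of its keys is not $1$, or it has at most $d-1$ free children. By Lemma~\ref{lem:basic}(d), the sum of the $f_i$ over its free children is at most $1-1/d+O(\iota)$. Since $W_v\geq1-1/(3d)-O(\eta)$, we get
$$
|T_v(x)|\leq\Big(1-\frac1d+O(\iota+\eta)\Big)M\leq\rho W_vM .
$$

Now suppose that $v$ is good, and let $x\in B_v$. The quantity $T_v(x)$ is a linear form in the $\dot u_i$, $\dot G_i$ and $\dot X_i$. We estimate its coefficients using~(\ref{eq:taylor}) and~(\ref{eq:ideal}).
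\begin{itemize}
\item The coefficient of $\dot X_i$ is odd and weak, so it is $O(\eta\sqrt{D_v})$.
\item The coefficient of $\dot u_i$ differs from $f_i$ by an even weak function. So it equals $f_i-\eta\widetilde P_v(x)/d+O(\eta D_v)$.
\item The coefficient of $\dot G_i$ is even. So $\dot G_i$ contributes $\dot G_i(x_i')/(dX_i(x_i'))+O((\eta+D_v)\|\dot G_i\|)$.
\end{itemize}
Also $f_i=1/d+O(D_v)$. Together with the induction hypothesis this yields
\begin{equation}\label{eq:T}
T_v(x)=\sum_{i=1}^d\Big(f_i-\frac\eta d\widetilde P_v(x)\Big)T_i(x_i')+O(\eta D_v+\eta^2E_v)M .
\end{equation}
The $f_i$ are bounded below by a positive constant, so the coefficients in this sum are positive. The function $f_i$ is even, and its value at the origin does not depend on $\iota$. It therefore differs from its value for $\iota=0$ by $O(\iota D_v)$. Since $u_v$ is odd, it differs from the value of $f$ for $\iota=0$ by $O((\iota+\eta)\sqrt{D_v})$. Lemma~\ref{lem:basic}(d) now gives $f_i\leq(1-3u_v^2)/d+O((\iota+\eta)D_v)$.

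If $v$ has a bad child, then $D_v\geq1/(4b)$. So~(\ref{eq:pot}) holds for every good $v$ up to an error $O(D_v)$. Write $\mathcal E$ for a quantity that is $O((\iota+\eta)D_v+\eta^2E_v)$. From~(\ref{eq:T}) we obtain
\begin{align*}
|T_v(x)|/M&\leq\big(1-3u_v^2-\eta\widetilde P_v(x)\big)\overline W+\mathcal E\\
&\leq1-u_v^2-\frac{\overline D}{4d}-\eta^{3/2}\overline E+\eta\big(\overline\psi-\widetilde P_v(x)\big)+\mathcal E\\
&\leq1-\Big(u_v^2+\frac{\overline D}{4d}\Big)-\big(c_0\eta\|P_v\|+\eta^{3/2}\overline E\big)+\eta\psi_v-\eta p+\mathcal E\\
&\leq1-\frac{D_v}{2d}-2\eta^{3/2}E_v+\eta\psi_v-\eta p+\mathcal E\\
&\leq W_v-\eta p\ \leq\ \rho W_v .
\end{align*}
The fourth line uses $D_v\leq u_v^2+\overline D/4$ and $E_v\leq\|P_v\|+\overline E/4$. The fifth holds for small $\iota$ and $\eta$, and how small they must be does not depend on $p$. This completes the induction, and~(\ref{eq:ind}) at the root gives $R_h\leq C\rho^h$.

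In a tree without pinned vertices every vertex is bad. The argument then applies for every $n$, with $\psi=0$ and $\rho=1-1/(2d)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
In this proof $c_1$ and $C$ denote positive constants that do not depend on $n$ or on the small number $\kappa$. We choose $\chi$ small in terms of them, then $\zeta$ small in terms of $\chi$, and then $\kappa$ small in terms of $\zeta$. At the end we choose $c_0$ and $p$ small enough for all the cases below.

Let $(t^0,c^0),\ldots,(t^N,c^N)$ be the run of $\M$, so that $t^N$ is {\em reject}. Put $p_j=10^{-4}(2d)^{j-N-1}$. For a good vertex $v$, let $V_v=0$ if its tag is a number. If its tag is a state $t$, let
$$
V_v=\zeta\min\Big\{10^{-4},\ \min_{j:\,t^j=t}\big(|c(x_v)-c^j|^2-p_j\big)\Big\},
$$
where an empty minimum is $+\infty$. Note that $|V_v|\leq10^{-4}\zeta$.

Call a good neighbor of a good vertex $v$ {\em subordinate} to $v$ if its level is one less than that of $v$. Two vertices cannot be subordinate to each other. Put $\psi_v=0$ for bad $v$. For good $v$ put
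$$
\psi_v=\begin{cases}C_0,&\mbox{if $v$ has no good parent},\\ \chi,&\mbox{if the parent of $v$ is subordinate to $v$},\\ V_v,&\mbox{otherwise}.\end{cases}
$$
Let $v$ and its free children be good, and let $x\in B_v$. Then $\overline\psi\leq\chi$, and both $|\widetilde P_v(x)|$ and $\|P_v\|$ are at most $C$. If $v$ has no good parent,~(\ref{eq:pot}) holds for large $C_0$. Otherwise Claim~\ref{clm:match} applies, and there are three cases.

\medskip\noindent{\em Case: no factor is matching.} Then $\widetilde P_v(x)\geq c_1$ and $\psi_v\geq-\zeta$, which gives~(\ref{eq:pot}).

\medskip\noindent{\em Case: some factor is matching, and the parent is subordinate to $v$.} A matching factor involves $d$ subordinate neighbors, so at most one free child is not subordinate to $v$. Hence $\overline\psi\leq\chi/d+\zeta$. Since $\psi_v=\chi$ and $\widetilde P_v(x)\geq-C\kappa$, we get~(\ref{eq:pot}).

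\medskip\noindent{\em Case: some factor is matching, and the parent is not subordinate to $v$.} The arguments of a matching factor must then come from the children. Their symbols determine both the order of the arguments and the rule. So exactly one factor is matching, and its value $Q$ does not depend on $x$. Let $I=1$ if the tag of $v$ is {\em accept}, and $I=0$ otherwise. By Claim~\ref{clm:match},
$$
\widetilde P_v(x)\geq c_1Q-C\kappa I,\qquad\|P_v\|\leq C(Q+\kappa I).
$$
Number the children as in the rule. Then $\psi_v=V_v$ and $\overline\psi=V_1/d$. It therefore suffices to prove
\begin{equation}\label{eq:V}
V_1/d\leq V_v+C\zeta Q-10^{-4}\zeta I-\zeta p_0/d .
\end{equation}

If the rule restarts $\M$, then $V_1\leq\zeta(CQ-p_0)$. Also $V_v=10^{-4}\zeta I$, because the run never accepts. This gives~(\ref{eq:V}). For the other rules $I=0$, and if $V_v=10^{-4}\zeta$ then~(\ref{eq:V}) holds because $d\geq2$.

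So let $V_v=\zeta(|c(x_v)-c^j|^2-p_j)$, where $t^j$ is the tag of $v$. Then $|c(x_v)-c^j|\leq1/50$. We have $j<N$, since the tag of $v$ has a rule. If the rule is the transition that $\M$ makes at step $j$, then
$$
|c(x_1)-c^{j+1}|\leq\tfrac{10}9|c(x_v)-c^j|+2\sqrt Q .
$$
Hence $V_1\leq\zeta\big(2|c(x_v)-c^j|^2+CQ-2dp_j\big)$, which gives~(\ref{eq:V}).

Otherwise the rule is the wrong outcome of a test of some counter $i$. If it claims zero, then $c(x_v)[i]\leq1.92$, so $|z_r(x_v)|\geq0.08$. If it decrements, then $c(x_v)[i]\geq1.98$, so $H_r(c(x_v))[i]\geq2.08$, whereas $c(x_1)[i]\leq2.01$ by~(\ref{eq:ball}). In both cases $Q\geq10^{-3}$, and~(\ref{eq:V}) holds again.
\end{proof}

\subsection{Case $\M$ accepts $n$}

There are only finitely many keys, yet they can write down the run of $\M$ exactly.

\begin{lemma}\label{lem:tree}
Suppose that $\M$ accepts $n$. There is a pinning of the infinite $b$-ary tree in which every free vertex $v$ is good and has a label $x_v\in\L_\alpha$, where $\alpha$ is its symbol, such that the following hold.
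\begin{enumerate}
\item[(a)] If $v$ has the key $y$, then its free children can be numbered so that $x_v=g(x_1,\ldots,x_d,y/\gamma)$ and $Q_r(x_1,\ldots,x_d,y/\gamma)=0$ for some rule $r$ with symbol $\alpha$.
\item[(b)] For some $N$, every free vertex has a descendant with the tag {\em accept} fewer than $N$ levels below it.
\end{enumerate}
\end{lemma}

\begin{proof}
We work downwards, starting from any label in $\L_\alpha$ for a symbol $\alpha$ with tag $2$. We maintain that, whenever the tag of $v$ is a state, this state and $c(x_v)$ form a configuration of the run. Let $r$ be the rule that makes the next step of the run, or the rule that restarts $\M$ if the tag is a number or {\em accept}.

Prescribe $x_j[j]=\alpha_j$ for $1\leq j\leq d$, and $c(x_1)=H_r(c(x_v))$. Each of the $k$ coordinates is now prescribed for exactly one child. As $d\geq2$, for each coordinate $i$ we can select another child and give it an unknown value $z[i]\in[1,2]$ there. Set all remaining entries to $3/2$. Let $z^*=(3/2,\ldots,3/2)$, and write $x_1+\cdots+x_d=w+z-z^*$, where $w$ does not depend on $z$.

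There is a key $y$ with symbol $\alpha$ such that $\|x_v-\gamma w-y\|_\infty\leq\gamma/4$. By~(\ref{eq:g}), $g(x_1,\ldots,x_d,y/\gamma)$ is within $\gamma/4$ of $y+\gamma(w+z-z^*)$. Therefore
$$
z\mapsto z+\big(x_v-g(x_1,\ldots,x_d,y/\gamma)\big)/\gamma
$$
maps $[1,2]^k$ continuously into itself. A fixed point, which exists by Brouwer's theorem, gives labels $x_j\in\L_{\alpha_j}$ that satisfy (a).

For (b), go to the second child and then follow first children. This path traces the run of $\M$ until it accepts.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:accept}]
Take the pinning from Lemma~\ref{lem:tree}. By Lemma~\ref{lem:ideal}, the messages $(\Phi_{x_v},0,0)$ satisfy~(\ref{eq:F}) at every free vertex, and so they lie in $\S_1$. We consider only free vertices $v$ other than the root, and define $B_v$ by the symbol of the parent as before.

Let $I_v=1$ if the tag of $v$ is {\em accept}, and $I_v=0$ otherwise. If $I_v=0$, then a factor of $P^{\rm rest}$ vanishes, and $P_v$ is the zero polynomial. If $I_v=1$, then a factor of $P^{\rm acc}$ vanishes and no factor of $P^{\rm rest}$ is matching. By Claim~\ref{clm:match}, in both cases
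$$
-\widetilde P_v(x)\geq2c_2I_v\quad\mbox{for }x\in B_v,\qquad\|P_v\|=O(I_v),
$$
where $c_2>0$ does not depend on $\iota$, $\eta$ or $n$.

Cut the tree at depth $h+1$ and perturb every free leaf by $\dot u=1$, $\dot X=\dot G=0$. This direction is allowed, since $a\Phi_x$ lies in the span of the rows of $A$. Define
$$
J_v=\inf_{x\in B_v}T_v(x)-\sqrt\eta\,\|\dot G_v\| .
$$
Then $J_v=1$ at the free leaves, and $|\dot u_v-J_v|\leq3\|\dot G_v\|$ at all free vertices. Suppose that $J_i\geq0$ for the free children of $v$, and let $\Gamma$ be the average of their $\|\dot G_i\|$. Lemma~\ref{lem:ideal} and Lemma~\ref{lem:basic}(b,c) give
\begin{align*}
\inf_{x\in B_v}T_v(x)&\geq(1+2c_2\eta I_v)\overline J+\big(\sqrt\eta-O(\eta)\big)\Gamma,\\
\|\dot G_v\|&\leq\Gamma/2+O(\eta I_v)\overline J .
\end{align*}
For small $\eta$ it follows that $J_v\geq(1+c_2\eta I_v)\overline J$.

So the minimum of $J_v$ over a level does not decrease as we go up. By Lemma~\ref{lem:tree}(b), it grows by a factor of at least $1+c_2\eta d^{-N}$ every $N$ levels. At a free child of the root we have $J_v\leq|\dot u_v|+2\|\dot G_v\|\leq CR_h$, with $C$ independent of $h$. Hence $\Lambda\geq(1+c_2\eta d^{-N})^{1/N}>1$.
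\end{proof}

\end{document}
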